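# Stable Latents Can Require Doubly Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahuja, Mansouri and Wang showed that exact invariance across domains separates stable latents from latents that undergo imperfect interventions. We determine how much of this guarantee survives finite data. Let $L\ge2$ be the depth of the unstable part of the causal graph, and $n$ the number of samples per domain. Under well-conditioned linear mixing and a constant variance gap, the minimax error for recovering the stable latents is of order $n^{-1/2^{L+1}}$. Matching variances across domains attains this rate. No learner improves on it, so constant accuracy can require $2^{2^{L+1}}$ samples. We also give a smooth model with Gaussian noise in which an entangled feature is invariant, up to a doubly exponentially small error, under all bounded multi-node variance interventions at once.

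## 1 Introduction

Causal representation learning now has many identification theorems. They describe the solutions of population equations, whereas a trained model satisfies those equations only approximately. Their practical value depends on whether approximate solutions lie near exact ones.

We study this question for the invariance principle of Ahuja, Mansouri and Wang (2023), henceforth AMW. Their Theorems 2 and 3 show that an affine function of the latents with the same distribution in every domain depends only on the stable latents. The proofs remove the unstable latents one at a time, starting from the terminal nodes. With approximate invariance, each step takes a square root of the error. We show that this loss is unavoidable.

**Contributions.** We prove that invariance up to $\varepsilon$ gives disentanglement up to $\varepsilon^{1/2^L}$ (Theorem 1). The exponent is sharp for Gaussian noise, whatever the number of domains (Theorem 2). Our main result is a lower bound for all learners (Theorem 3), which variance matching attains (Theorem 4). For example, with eight latents, fourteen domains and $2^{128}$ samples per domain, every learner can still have error $0.24$. Finally, the rate improves to $n^{-1/2}$ when each unstable node is intervened on exactly once (Theorem 5).

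## 2 Related Works

AMW build on the affine identification theorem of Ahuja et al. (2023). Later population results treat unknown multi-node interventions (Varıcı et al., 2024), general invariances (Yao et al., 2025), and settings where invariance does not identify the latents (Bing et al., 2023). All models in this paper are identifiable.

The closest finite-sample results are the upper bounds of Acartürk et al. (2024) and Lee et al. (2026), compared with ours in Table 1. Zhou et al. (2026) study computational obstacles to recovering invariant subspaces, whereas our obstacle is statistical. We know of no earlier doubly exponential lower bound in causal representation learning.

| Interventions | Latent model | Result |
|---|---|---|
| Imperfect, one or two nodes | Additive noise | Identification only (AMW) |
| Soft, one node | Regular scores | $O(n^{-1/4})$ (Acartürk et al.) |
| Hard, multi-node | Linear | $\tilde O(n^{-1/2})$ (Lee et al.) |
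| Imperfect, one node | Additive noise | $\Theta(n^{-1/2^{L+1}})$ (Theorems 3, 4) |
| Imperfect, two known nodes | Additive noise | $\Omega(n^{-1/2^{L}})$ (Theorem 3) |

*Table 1: Guarantees under linear mixing. Assumptions and estimation targets differ across rows.*

Several ingredients are borrowed. Repeated squaring is the classical source of exponents $2^{-L}$ in error bounds, and Theorem 1 parallels the bound of Sturm (2000) for linear matrix inequalities. Gaussian smoothing erases fine periodic structure, as in Micciancio and Regev (2007). Hiding one variable in the fine structure of another follows Shah and Peters (2020). Theorem 5 uses rank-one peeling in the spirit of Squires et al. (2023). The new part is the construction of causal models that realize the repeated squaring while producing almost identical data.

## 3 Multi-Domain Representation Learning with Finite Data

**Problem statement.** In domain $p\in[k]$ we observe $n$ independent copies of $x\in\mathbb R^d$, generated by
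$$z_i\leftarrow q_i(z_{\mathrm{Pa}(i)},u)+\varrho_i^{(p)},\qquad x\leftarrow Gz .$$
The hidden confounder $u$ and the noise variables are mutually independent. The mechanisms $q_i$, the matrix $G$ and the law of $u$ do not depend on $p$. Without $u$, this is the model of AMW with linear mixing. With $u$, it is their extension to confounders.

Domain 1 is observational. The *targets* of domain $p$ are the nodes whose noise law differs from that in domain 1. Write $\Delta_i^{(p)}=\operatorname{Var}\varrho_i^{(p)}-\operatorname{Var}\varrho_i^{(1)}$.

**Assumption 1 (Depth $L$).** The nodes are split into layers $\mathcal S=\mathcal U_0,\mathcal U_1,\dots,\mathcal U_L$. Nodes in $\mathcal S$ are never targets and have parents only in $\mathcal S$. For $\ell\ge1$, layer $\mathcal U_\ell$ has at most $w$ nodes, whose parents lie in earlier layers. We write $\mathcal U=\bigcup_{\ell\ge1}\mathcal U_\ell$.

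**Assumption 2 (Variance gap).** For $\ell\ge1$, each $i\in\mathcal U_\ell$ has a *witness* domain $p$. This domain has no target in an earlier layer, satisfies $|\Delta_i^{(p)}|\ge\gamma$, and has its nonzero $\Delta_j^{(p)}$, $j\in\mathcal U_\ell$, all of one sign.

A single-node intervention that changes the variance by $\gamma$ is a witness. The "good" two-node interventions in the proof of AMW's Theorem 3 also supply witnesses.

**Assumption 3 (Conditioning).** In every domain, $\mathbb E(v^\top z)^4\le B^2$ for all unit vectors $v$. Also, $\|G\|,\|G^{-1}\|\le\kappa$.

A feature $a^\top x$ equals $(G^\top a)^\top z$. For $a\neq0$, we measure its entanglement by
$$\operatorname{leak}(a)=\frac{\|(G^\top a)_{\mathcal U}\|}{\|G^\top a\|}.$$
The leak of a subspace is the largest leak of its nonzero elements. Block-affine identification means zero leak.

### 3.1 Invariance-Constrained Learners

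We start with a quantitative form of AMW's induction.

**Theorem 1 (Approximate invariance).** *Suppose Assumptions 1–3 hold. Let $v$ be a unit vector such that the variance of $v^\top z$ in every domain is within $\varepsilon$ of its value in domain 1. Then*
$$\|v_{\mathcal U}\|\le K\varepsilon^{1/2^L},\qquad K=1+w(1+2B)/\gamma .$$

All proofs are in the Appendix. Theorem 1 concerns only the latents, so it also applies under polynomial mixing once affine identification holds.

One might expect a better exponent from matching whole distributions, or from using more domains. The next example rules out both.

**Theorem 2 (Gaussian noise, all interventions).** *For every $L\ge1$ and $t\in(0,1]$ there are unconfounded $C^\infty$ mechanisms, with layers $\mathcal U_j=\{j\}$ and $z_0\sim N(0,1)$, with the following property. For every choice of noises $\varrho_j\sim N(0,\sigma_j^2)$, $j\in[L]$,*
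$$\hat z=z_0+t z_1+t^2z_2+t^4z_3+\dots+t^{2^{L-1}}z_L\ \sim\ N\big(0,\,1+t^{2^L}\sigma_L^2\big).$$
*If all $\sigma_j^2\le2$, then each $\mathbb Ez_j^4$ is bounded by an absolute constant. In that case, $N$ draws of $\hat z$ from any domains, even adaptively chosen ones, are within total variation $t^{2^L}\sqrt N$ of $N$ draws of $z_0$.*

The feature $\hat z$ has leak at least $t/\sqrt{1+t^2}$, so the exponent in Theorem 1 is sharp. The encoder $(\hat z,z_1,\dots,z_L)$ is invertible and therefore allows exact reconstruction. AMW's Min-Max and MMD penalties depend only on draws of $\hat z$, so with $N\ll t^{-2^{L+1}}$ they cannot tell this encoder from the true one. For $L=6$ and $t=1/2$, the leak exceeds $0.44$, while $10^{30}$ draws give total variation below $10^{-4}$.

### 3.2 Arbitrary Learners

A learner may use the joint distribution of $x$, which contains far more than one marginal. The doubly exponential cost remains.

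**Theorem 3 (Lower bound).** *Fix $|\mathcal S|=1$, $w=2$, $\gamma=1/2$, $B=600$ and $\kappa=3$. Let $m,n\ge1$ and*
$$t=\min\{1/2,\ n^{-1/2^{m+1}}\}.$$
*Consider any of the following settings.*

*(a) Single-node interventions, with $L=m\ge2$, $d=L+2$ and $k=2L+2$.*

*(b) Two-node interventions with known targets, each raising both noise variances by at least $\gamma$, with $L=m+1$, $d=L+2$ and $k=2L$.*

*(c) Single-node interventions, each raising the noise variance by at least $\gamma$, with $L=m+2$, $d=L+1$ and $k=2L-1$.*

*For every learner that outputs a feature $\hat a\ne0$, there is an unconfounded model in that setting, satisfying Assumptions 1–3, in which*
$$\mathbb P\big(\operatorname{leak}(\hat a)\ge0.48\,t\big)\ge0.45 .$$
*The same holds among models with a Gaussian confounder and $C^\infty$ mechanisms.*

Settings (a) and (c) are instances of the intervention model in AMW's Theorem 2. In setting (b), there are two terminal nodes, and one of them is paired with every other unstable node in an intervention that raises both variances. This is the property that the proof of their Theorem 3 extracts from its random design.

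The proof builds two models with different stable features and nearly the same data. A domain that acts as a witness for a deep node in one model is explained, in the other, by an intervention on the first layer.

**Scope.** These are worst-case bounds. The mechanisms in Theorem 2 depend on $t$, and the models in Theorem 3 depend on $n$. The noise densities in Theorem 3 oscillate with period of order $1/\sqrt{\log(dkn)}$, and its unconfounded mechanisms are only measurable. The model of AMW's Theorem 2 permits both features. For Gaussian noise, our lower bound is Theorem 2, which concerns invariance criteria only.

## 4 Learning at the Optimal Rate

Let $\hat\Sigma_p$ be the empirical covariance of $x$ in domain $p$. Among subspaces $V$ of dimension $|\mathcal S|$, let $\hat V$ minimize the penalty
$$\max_{p}\ \max_{a\in V,\ \|a\|=1}\big|a^\top(\hat\Sigma_p-\hat\Sigma_1)a\big|.$$

**Theorem 4 (Variance matching).** *Under Assumptions 1–3, for an absolute constant $C$,*
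$$\mathbb E\operatorname{leak}(\hat V)\le K\big(C\kappa^4Bd\sqrt{k/n}\big)^{1/2^L}.$$

In setting (a), the factor $(d\sqrt k)^{1/2^L}$ is bounded. Hence, for an absolute constant $C'$, all $L\ge2$ and all $n$,
$$0.1\,n^{-1/2^{L+1}}\ \le\ \inf_{\text{learners}}\ \sup_{\text{models}}\ \mathbb E\operatorname{leak}\ \le\ C'n^{-1/2^{L+1}} .$$

The lower bounds intervene on some node repeatedly. For single-node interventions, this is necessary.

**Theorem 5 (One intervention per node).** *Suppose Assumptions 1–3 hold, $k=|\mathcal U|+1$, and each unstable node is the only target of exactly one domain. There is a learner, knowing neither the graph nor the targets, that returns an $|\mathcal S|$-dimensional subspace with expected leak at most $C(d,B,\gamma,\kappa)\,n^{-1/2}$.*

Theorem 2 also applies to this design. Here the data determine the stable latents at the parametric rate, although checking the invariance of a feature can certify only the slow rate.

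## 5 Conclusions

For additive-noise models with imperfect interventions, the depth of the unstable graph governs the cost of recovering the stable latents. Weak invariance is minimax optimal in this class, and its rate is $n^{-1/2^{L+1}}$. A polynomial sample bound therefore needs assumptions beyond those that give identification. It remains open whether a comparable bound holds for all learners under Gaussian noise and uniformly smooth mechanisms.

## Appendix: Theorems and Proofs

### A.1 Proof of Theorem 1

We may assume $\varepsilon\le1$. Let $D_p(v)$ be the variance of $v^\top z$ in domain $p$ minus its variance in domain 1. Both covariance matrices lie between $0$ and $BI$, so the quadratic form $D_p$ has norm at most $B$.

Suppose $p$ has no target before layer $\ell$, and $v'$ is supported on layers $0,\dots,\ell$. Then $v'^\top z=Y+\sum_{j\in\mathcal U_\ell}v'_j\varrho_j$, where $Y$ is a function of $u$ and the noises of earlier layers. Thus $Y$ is independent of the sum and has the same law in domains $1$ and $p$. Therefore
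$$D_p(v')=\sum_{j\in\mathcal U_\ell}\Delta_j^{(p)}v_j'^2.\tag{1}$$

Let $r_\ell$ be the norm of $v$ on layers $\ell,\dots,L$, with $r_{L+1}=0$. Let $v'$ be the truncation of $v$ to layers $0,\dots,\ell$. Then $|D_p(v)-D_p(v')|\le2Br_{\ell+1}$. Applying (1) to a witness of $i\in\mathcal U_\ell$ gives $\gamma v_i^2\le\varepsilon+2Br_{\ell+1}$. Hence
$$r_\ell^2\le r_{\ell+1}^2+\frac w\gamma(\varepsilon+2Br_{\ell+1})\le K\max\{\varepsilon,r_{\ell+1}\}.$$
Backward induction gives $r_\ell\le K\varepsilon^{1/2^{L+1-\ell}}$. Take $\ell=1$. ∎

### A.2 Proof of Theorem 2

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\lambda=\sqrt{\pi/2}$. The skew-normal density $\nu_s(y)=2\phi(y)\Phi(\lambda sy)$ has mean $\mu_s=s/\sqrt{1+\lambda^2s^2}$ (Azzalini, 1985). It satisfies
$$\nu_s+\nu_{-s}=2\phi.\tag{2}$$
Let $T_s$ be the increasing map that sends $\phi$ to $\nu_s$. By the implicit function theorem, $T_s(y)$ is smooth in $(s,y)$.

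We use the contraction theorem of Caffarelli (2000), in the form stated by Chewi and Pooladian (2023). If smooth densities $e^{-V}$ and $e^{-W}$ on $\mathbb R$ satisfy $V''\le c_1$ and $W''\ge c_2>0$, then the increasing map from the first to the second is $\sqrt{c_1/c_2}$-Lipschitz.

Since $0\le(-\log\Phi)''\le1$, we have $1\le(-\log\nu_s)''\le1+\lambda^2s^2$. Applying the theorem in both directions gives $(1+\lambda^2s^2)^{-1/2}\le T_s'\le1$. Moreover,
$$1-(1+\lambda^2s^2)^{-1/2}\le\min\{1,s^2\}\le|s|.$$
So $T_s(y)-y$ is $s^2$-Lipschitz in $y$, its mean under $\phi$ is $\mu_s$, and $|\mu_s-s|\le s^2$. It follows that
$$|T_s(y)-y-s|\le s^2(|y|+2).\tag{3}$$

Put $t_j=t^{2^{j-1}}$, so that $t_{j+1}=t_j^2$. Set $y_0=z_0$ and $q_1=0$, and define recursively
$$z_j=q_j+\varrho_j,\qquad y_j=T_{t_j\varrho_j}(y_{j-1}),\qquad q_{j+1}=\frac{y_j-y_{j-1}-t_j\varrho_j}{t_j^2}.$$
Since $\varrho_j=z_j-q_j$, induction shows that $q_{j+1}$ is a smooth function of $z_0,\dots,z_j$. This function does not depend on the variances.

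Each $\varrho_j$ is symmetric and independent of $y_{j-1}$. By (2) and induction, $y_j\sim N(0,1)$ in every domain. By (3), $|q_{j+1}|\le\varrho_j^2(|y_{j-1}|+2)$, which gives the moment bound. The sum defining $\hat z$ telescopes:
$$\hat z=y_0+\sum_{j=1}^Lt_j\varrho_j+\sum_{j=1}^{L-1}(y_j-y_{j-1}-t_j\varrho_j)=y_{L-1}+t_L\varrho_L .$$
The last two terms are independent Gaussians, which gives the stated law.

Finally, for $s\ge0$ we have $\mathrm{KL}(N(0,1+s)\,\|\,N(0,1))=\frac12(s-\log(1+s))\le s^2/4$. Here $s\le2t^{2^L}$. The chain rule and Pinsker's inequality give the total variation bound. ∎

### A.3 Proof of Theorem 3

We first show how to realize prescribed Gaussian domains, approximately, by noise interventions.

Fix layers with $\mathcal S=\{0\}$, and a matrix $G$ with $\|G\|,\|G^{-1}\|\le3$. Put $M_1=0$. For each $p\ge2$, fix:

- a quadratic form $Q_p(a)=a^\top M_pa$, with $M_p$ symmetric and $\|M_p\|\le3$;
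- a target set $I_p\subseteq\mathcal U$, and a *lead* target $i_p$ in its earliest layer $\ell_p$;
- numbers $\delta_{p,i}\in[0,1]$ that vanish outside $I_p$ and are positive on $I_p\setminus\{i_p\}$.

Set $\delta_{1,i}=0$. Call these data *admissible* if, with $v=G^\top a$,
$$Q_p(a)=\sum_{i\in I_p}\delta_{p,i}v_i^2\quad\text{whenever $v$ vanishes on all layers after $\ell_p$.}\tag{4}$$

**Lemma 1.** *Given admissible data and $n$, there is a model with these layers, mixing matrix and targets, with a Gaussian confounder and $C^\infty$ mechanisms, such that:*

1. *$|\Delta_i^{(p)}-\delta_{p,i}|\le0.1$, and Assumption 3 holds with $B=550$;*
2. *the law of the whole sample is within total variation $0.01$ of $\bigotimes_pN(0,30I+M_p)^{\otimes n}$.*

*Proof.* **The confounder.** Let $C_p=G^{-1}(30I+M_p)G^{-\top}$, so that $3I\preceq C_p\preceq297I$. Let
$$E_p=C_p-\operatorname{diag}(1+\delta_{p,i})\succeq I.$$
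By (4), $E_p$ and $E_1$ have the same principal submatrix on layers $0,\dots,\ell_p$. Draw $u^{(1)}\sim N(0,E_1)$. For each $p\ge2$, copy its coordinates on those layers into $u^{(p)}$, and draw the remaining coordinates from their conditional law under $N(0,E_p)$. Then $u^{(p)}\sim N(0,E_p)$. The confounder is the whole Gaussian vector $u=(u^{(1)},\dots,u^{(k)})$, in every domain.

**The noise.** Choose smooth, nonnegative, 1-periodic functions $\chi_1,\dots,\chi_k$ with mean one and disjoint supports. Choose smooth periodic functions $\psi_c$, equal to one on the support of $\chi_c$ and zero on the other supports. For a small $h>0$, give $\varrho_i^{(p)}$ the density proportional to
$$\chi_c(y/h)\exp\Big(-\frac{y^2}{2(1+\delta_{p,i})}\Big),$$
where $c=p$ if $p\ge2$ and $i=i_p$, and $c=1$ otherwise. The targets of domain $p$ are exactly $I_p$.

**The mechanisms.** For a node $j$ in layer $\ell$, define recursively
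$$q_j(z,u)=u_j^{(1)}+\sum_{p\ge2:\ \ell_p<\ell}\psi_p\Big(\frac{z_{i_p}-q_{i_p}(z,u)}h\Big)\big(u_j^{(p)}-u_j^{(1)}\big).$$
This function is smooth and involves only $u$ and earlier layers. The argument of $\psi_p$ equals $\varrho_{i_p}/h$, so this factor is one in domain $p$ and zero in every other domain. Since $u^{(p)}$ and $u^{(1)}$ agree up to layer $\ell_p$, we obtain
$$z=u^{(p)}+\varrho^{(p)}\quad\text{in domain }p .$$

**The observed law.** Put $\theta=\sum_{r\in\mathbb Z\setminus\{0\}}e^{-\pi^2r^2/h^2}$. Choose $h$ so that $3\theta dkn\le0.01$, which is possible with $1/h=O(\sqrt{\log(dkn)})$. The Fourier coefficients of $\chi_c$ have modulus at most one. Hence every Gaussian $X$ of variance at least $1/2$ satisfies
$$|\mathbb E\chi_c(X/h)-1|\le\theta.\tag{5}$$

Since $E_p\succeq I$, we may write $u^{(p)}$, in law, as the sum of $\xi\sim N(0,I)$ and an independent Gaussian vector. Let $X\sim N(0,1+\delta_{p,i})$ be independent of $\xi$. The density of $\varrho_i^{(p)}+\xi_i$ at $y$, divided by that of $X+\xi_i$, is
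$$\frac{\mathbb E[\chi_c(X/h)\mid X+\xi_i=y]}{\mathbb E\chi_c(X/h)} .$$
The conditional law of $X$ is Gaussian with variance at least $1/2$. By (5), the ratio lies in $[e^{-3\theta},e^{3\theta}]$.

Such bounds multiply over independent coordinates and are preserved by convolution. So the density of $z$ is within a factor $e^{\pm3\theta d}$ of that of $N(0,C_p)$. The density of the whole sample is then within a factor $e^{\pm0.01}$ of the Gaussian one, which proves claim 2.

For unit $v$, we also get $\mathbb E(v^\top z)^4\le3e^{0.01}297^2<550^2$. Finally, since $\operatorname{Var}Y=\min_s\mathbb E(Y-s)^2$, the quantity $\operatorname{Var}\varrho_i^{(p)}+1$ is within a factor $e^{\pm0.01}$ of $2+\delta_{p,i}$. This proves claim 1. ∎

**Lemma 2.** *The sample law in Lemma 1 is within total variation $0.01$ of a mixture of sample laws of unconfounded models. These models have the same layers, mixing matrix and noise laws on $\mathcal U$, and satisfy Assumption 3 with $B=600$.*

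*Proof.* The pair $(z_0,u)$ has the same law in every domain and is independent of the noises on $\mathcal U$. Represent it as $(z_0,\Psi(z_0,\omega))$, where $\Psi$ is measurable and $\omega$ is uniform on $[0,1]$ and independent of $z_0$.

Cut the line into $N$ intervals of equal probability under $z_0$. Let $H$ be constant on each interval, with independent uniform values. For each realization of $H$, take $z_0$ as a root with its original law and use the mechanisms $q_j(z,\Psi(z_0,H(z_0)))$. This model is unconfounded.

With probability at least $1-(kn)^2/N$, the $kn$ sampled values of $z_0$ fall in distinct intervals. Given any such values, the corresponding values of $H$ are independent and uniform. Hence the mixture over $H$ is within total variation $(kn)^2/N$ of the original sample law.

Let $f$ be a monomial of degree four. In each domain, $\mathbb E[f(z)\mid H]$ is an average of $N$ independent terms, one per interval. Its mean is the original moment. By Jensen's inequality, its variance is at most $\mathbb Ef(z)^2/N$, which is finite by the density bound in Lemma 1. So all fourth moments converge in probability as $N\to\infty$, and the bound $B=600$ holds with probability tending to one. Condition $H$ on this event and take $N$ large. ∎

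**The two models.** Put $t_j=t^{2^{j-1}}$ and $\tau=t_{m+1}\le n^{-1/2}$. Both models contain the nodes $0,1,\dots,m$. Model A has $G=I$, so a feature $a$ has latent coefficients $a$. In model B, its latent coefficients $b=G^\top a$ satisfy
$$b_0=a_0,\qquad b_j=a_j-t_ja_0\quad(1\le j\le m).\tag{6}$$

There is no node $m+1$. As notation, set $(a_{m+1},b_{m+1})=(0,-\tau a_0)$ in model A, and $(a_{m+1},b_{m+1})=(\tau a_0,0)$ in model B. Then (6) also holds for $j=m+1$. Using $t_{j+1}=t_j^2$, we get the following identities for $1\le j\le m$:
$$\begin{aligned}F_j&:=a_j^2-a_0a_{j+1}=b_j^2+b_0(2t_jb_j-b_{j+1}),\\ F_j'&:=b_j^2+b_0b_{j+1}=a_j^2-a_0(2t_ja_j-a_{j+1}).\end{aligned}\tag{7}$$
As forms in $a$, these have norm at most 2. They are the same in both models, except that $F_m$ and $F_m'$ each differ by $\pm\tau a_0^2$.

*Setting (a).* Add a node $*$, with $b_*=a_*+a_2-ta_1$. Equivalently, $a_*=b_*-b_2+tb_1$. Both models have unstable layers $\{1\},\{2,*\},\{3\},\dots,\{m\}$. The interventional domains are as follows.

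| Form $Q_p$ | Target and $\delta$ in A | Target and $\delta$ in B |
|---|---|---|
| $a_1^2-a_0(a_2+2a_*)=b_1^2+b_0(b_2-2b_*)$ | node $1$, $\delta=1$ | node $1$, $\delta=1$ |
| $F_j$, $2\le j\le m$ | node $j$, $\delta=1$ | node $1$, $\delta=0$ |
| $F'_j$, $2\le j\le m$ | node $1$, $\delta=0$ | node $j$, $\delta=1$ |
| $a_*^2=(b_*-b_2+tb_1)^2$ | node $*$, $\delta=1$ | node $1$, $\delta=t^2$ |
| $b_*^2=(a_*+a_2-ta_1)^2$ | node $1$, $\delta=t^2$ | node $*$, $\delta=1$ |

To check (4), use the expression in $a$ for model A and the expression in $b$ for model B. Setting the layers after the target to zero leaves $\delta$ times the square of the target's coefficient. Every unstable node appears with $\delta=1$ in both columns.

*Setting (b).* Instead of $*$, add nodes $\alpha$ and $\beta$, with $b_\alpha=a_\alpha$ and $b_\beta=a_\beta$. Both models use the following domains, with $\delta=1$ on every target:

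- $F_j+a_\alpha^2$ with targets $\{j,\alpha\}$, for $j\in[m]$;
- $F'_j+a_\beta^2$ with targets $\{j,\beta\}$, for $j\in[m]$;
- $a_\alpha^2+a_\beta^2$ with targets $\{\alpha,\beta\}$.

Model A has unstable layers $\{\beta\},\{1\},\dots,\{m-1\},\{m,\alpha\}$. Model B exchanges $\alpha$ and $\beta$.

In A, the first family satisfies (4) because $F_j=a_j^2$ when $a_{j+1}=0$. The second satisfies it because $F'_j=a_j^2=0$ when $a_1=\dots=a_m=0$. The last domain satisfies it identically. The first family will supply witnesses for $1,\dots,m,\alpha$, and the last domain for $\beta$. By (7), the same checks apply to B with the two families exchanged.

*Setting (c).* Use the nodes and forms of (b), but replace the last domain by two domains with forms $a_\alpha^2$ and $a_\beta^2$. These target $\alpha$ and $\beta$, respectively. Model A has unstable layers $\{\beta\},\{1\},\dots,\{m\},\{\alpha\}$, and model B exchanges $\alpha$ and $\beta$.

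The domain $F_j+a_\alpha^2$ targets $j$ in A and $\alpha$ in B. The domain $F'_j+a_\beta^2$ targets $\beta$ in A and $j$ in B. Every target has $\delta=1$, and (4) again follows from (7).

In all three settings, $\|M_p\|\le3$. In model B, both $G-I$ and $G^{-1}-I$ have squared Frobenius norm at most $\sum_jt_j^2+1+t^2<4$. So $\|G\|,\|G^{-1}\|\le3$, and Lemmas 1 and 2 apply. Since $\delta=1$ gives $\Delta\ge0.9$, the resulting models satisfy Assumptions 1–3.

**The data are close.** The Gaussian laws for A and B differ in only two domains. There, the covariances are at least $27I$ and differ by a rank-one matrix of norm $\tau$. The divergence for one observation is $\frac12(s-\log(1+s))\le s^2/2$, for some $|s|\le\tau/27$. The total divergence is therefore at most $n\tau^2/729\le1/729$.

By Pinsker's inequality, the Gaussian sample laws are within total variation $0.03$. After Lemma 1, and also after Lemma 2, the sample laws $P_A$ and $P_B$ are within $0.07$.

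**The answers are far apart.** Let $a\ne0$. If $a_0=0$, its leak is one in both models. Otherwise, (6) gives $\max\{|a_1|,|b_1|\}\ge t|a_0|/2$. Since $b_0=a_0$,
$$\max\{\operatorname{leak}_A(a),\operatorname{leak}_B(a)\}\ge\frac{t/2}{\sqrt{1+t^2/4}}\ge0.48\,t .$$
As in Le Cam's two-point method, it follows that
$$P_A\big(\operatorname{leak}_A(\hat a)\ge0.48t\big)+P_B\big(\operatorname{leak}_B(\hat a)\ge0.48t\big)\ge0.93 .$$
One term exceeds $0.45$. The leak is the same function of $a$ throughout each mixture from Lemma 2, so some model in that mixture also attains the bound. ∎

### A.4 Proof of Theorem 4

Let $\Sigma_p$ be the covariance of $x$ in domain $p$, and put $\eta=\max_p\|\hat\Sigma_p-\Sigma_p\|$. By the fourth-moment bound, each entry of $\hat\Sigma_p-\Sigma_p$ has mean square $O(\kappa^4B^2/n)$. Summing over entries and domains gives
$$\mathbb E\eta=O\big(\kappa^2Bd\sqrt{k/n}\big).$$

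The subspace of zero-leak features has penalty at most $2\eta$. Hence every unit $a\in\hat V$ satisfies $|a^\top(\Sigma_p-\Sigma_1)a|\le4\eta$ for all $p$. Apply Theorem 1 to $v=G^\top a/\|G^\top a\|$ with $\varepsilon=4\kappa^2\eta$. Jensen's inequality completes the proof. ∎

### A.5 Proof of Theorem 5

Implied constants depend only on $d,B,\gamma,\kappa$. Take two models of the stated kind, the second marked with primes. In each, name every unstable node after the domain that targets it. Put $M_j=\Sigma_j-\Sigma_1$ and $\Delta_j=\Delta_j^{(j)}$, and suppose $\max_j\|M_j-M_j'\|\le\varepsilon$.

We claim that every stable feature of the first model has leak $O(\varepsilon)$ in the second. We may assume that $\varepsilon$ is small.

Extend the two layerings to total orders $\prec$ and $\prec'$. Let $e_i$ be the feature with $e_i^\top x=z_i$ in the first model. Let $g_j'$ be column $j$ of $G'$.

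We add unstable nodes to a set $J$ in decreasing $\prec'$ order. For each node $i\notin J$ of the first model, we maintain a feature $f_i$ satisfying
$$f_i\in e_i+\operatorname{span}\{e_l:l\in J,\ l\prec i\},\qquad\|f_i\|=O(1),\qquad g_l'^\top f_i=O(\varepsilon)\ \text{ for all }l\in J.$$
Initially $J=\emptyset$ and $f_i=e_i$.

Let $j$ be the next node. In the second model, each $f_i$ has coefficients $O(\varepsilon)$ on all nodes after $j$. Applying the polarized form of (1) to that model gives
$$f_i^\top M_jf_j=\Delta_j'\,(g_j'^\top f_i)(g_j'^\top f_j)+O(\varepsilon).$$
By (1) in the first model, the left side equals $\Delta_j$ for $i=j$, and zero for $i\prec j$.

Both $|\Delta_j|$ and $|\Delta'_j|$ lie in $[\gamma,B]$. The case $i=j$ therefore bounds $|g_j'^\top f_j|$ away from zero. The case $i\prec j$ then gives $g_j'^\top f_i=O(\varepsilon)$. For $i\succ j$, replace $f_i$ by
$$f_i-\frac{g_j'^\top f_i}{g_j'^\top f_j}\,f_j .$$
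All three properties now hold for $J\cup\{j\}$. At the end, $J=\mathcal U$ and $f_i=e_i$ for every stable $i$. This proves the claim.

The learner selects a model whose matrices $M_j$ fit $\hat\Sigma_j-\hat\Sigma_1$ to within $n^{-1/2}$ of the best fit in the class, and returns its stable subspace. Selecting from a countable set of models with dense covariance tuples makes this rule measurable. With $\eta$ as in Section A.4, the fitted and true models satisfy the claim with $\varepsilon=4\eta+n^{-1/2}$. Taking expectations completes the proof. ∎
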